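# Identification of hidden nodes from clustering over multiple undirected graphs

Claude

*Autonomous unpublished manuscript*

## Summary

Element-wise clustering of Gaussian precision matrices equates off-diagonal entries across graphs and leaves the diagonals free. These equalities are generally lost when some nodes are not measured. We show that their remaining trace can determine the unmeasured nodes.

Consider $L$ graphs on $p$ observed and $h$ hidden nodes that share all off-diagonal entries. We call the model identifiable if, among such models with at most $h$ hidden nodes, the observed covariance matrices determine the joint ones apart from the labels, scales and variances of the hidden variables. This ambiguity cannot be avoided.

Under a rank condition requiring $p\ge 2h+1$ and a condition on the hidden diagonals, four graphs identify the model through one eigendecomposition, whereas three do not if $h\geq 2$. For $p\ge5$, generic parameters and $L\ge(p+h)^2$, the model is identifiable if and only if $h<p(p-1)/2$. For $h\le p(p-2)/8$, the number of graphs needed generically is of exact order $(1+h/p)^2$. Finally, for generic weights and under a graphical condition, sparseness reduces the ambiguity to labels and scales, so that the entire network is determined.

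Key Words: Cross-ratio, identifiability, latent variables, multiple networks, sparseness and clustering.

## 1 Introduction

Networks measured under several conditions are often estimated jointly [5, 6]. Zhu, Shen and Pan [21] do so by pursuing two structures, zeros within each precision matrix and equal off-diagonal entries across the matrices. The diagonals are unrestricted, so the conditional variance of every node may respond to the condition.

Their method treats all nodes as observed. Yet in their application to the signaling data of [13], several perturbations act on upstream targets, such as CD3 and PI3K, that are not among the eleven measured proteins. A change in the diagonal of one hidden node alters the marginal precision entry of every pair of its observed neighbors. This article asks what remains of the clustering structure after marginalization, and whether it reveals the hidden nodes.

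For a *single* undirected graph, hidden nodes are usually handled by a sparse plus low-rank decomposition [2]. This recovers their aggregate effect, and separating them takes further structure [18]. Graphical criteria for directed models with hidden nodes are given in [16], and for their use under interventions see [17].

For *multiple* distributions, changing variances identify a square mixing or connectivity matrix by joint diagonalization [11, 12]. The representation learning results in [8, 15, 20] assume an injective mixing map, so hidden variables cannot outnumber observed ones. Two results that allow more hidden variables use non-Gaussianity. For independent sources with at most one Gaussian, a generic mixing is identifiable with up to $p(p-1)/2$ sources [19]. For dependent sources under single-node interventions, higher cumulants suffice and non-Gaussianity is necessary [10].

Our problem has three difficulties at once. All variables are Gaussian, the hidden variables depend on one another, and the observed nodes carry their own unknown and possibly dense graph with free diagonals. To our knowledge, identifiability has not been studied in this setting.

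Computationally, we reduce the case of few hidden nodes to diagonalizing a matrix cross-ratio of four graphs. Theoretically, we show that the generic limit is exactly $p(p-1)/2-1$ hidden nodes when $p\ge5$ and enough graphs are available. Edges among the hidden nodes help: without them, identifiability already fails at $p(p-3)/2+2$. We also determine the order of the number of graphs needed for $h\le p(p-2)/8$. The two structures of [21] then play separate roles. Clustering identifies the hidden variables up to measurement error, and sparseness, under a graphical condition, removes the error.

Section 2 sets up the model and Section 3 gives the four-graph algorithm. Section 4 develops the general theory, and Section 5 discusses its limits. Proofs are in the appendix.

## 2 Proposed model

### 2.1 Clustering with hidden nodes

In graph $l=1,\dots,L$, let $(X_O,X_H)\in\mathbb R^p\times\mathbb R^h$, $h\ge1$, be centered Gaussian with precision matrix
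$$
\Omega_l=\begin{pmatrix}A_l&B\\ B^T&C+D_l\end{pmatrix}\succ0. \tag{1}
$$
Here $C$ is symmetric with zero diagonal and $D_l=\mathrm{diag}(d_{l1},\dots,d_{lh})$. Thus every edge that meets a hidden node has a common weight, while all diagonals are free.

The *change graph* $F$ consists of the observed pairs $a\ne b$ for which $(A_l)_{ab}$ is not constant in $l$. It is unknown, but its maximum degree is at most a given $\kappa$. If $\kappa=0$, all off-diagonal entries are shared.

Only $X_O$ is measured. Put
$$
G_l=(C+D_l)^{-1},\qquad W_l=BG_l,\qquad \Theta_l=A_l-BG_lB^T. \tag{2}
$$
Then $\Theta_l$ is the precision matrix of $X_O$. Given $X_O$, the vector $X_H$ has mean $-W_l^TX_O$ and covariance $G_l$. One graph alone says nothing about $B$ and $C$, because $A_1$ can absorb them.

Take graph 1 as a reference, and let $\Delta_l=D_l-D_1$ and $M_l=\Delta_l(I+G_1\Delta_l)^{-1}$. The identity $G_1-G_l=G_1\Delta_lG_l$ gives
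$$
\Theta_l-\Theta_1=A_l-A_1+R_l,\qquad R_l=B(G_1-G_l)B^T=W_1M_lW_1^T, \tag{3}
$$
$$
W_1M_l=W_l\Delta_l,\qquad M_l=\Delta_l-\Delta_lG_l\Delta_l. \tag{4}
$$
If $\Delta_l$ is invertible, then $M_l^{-1}=\Delta_l^{-1}+G_1$. Any other graph may serve as the reference.

### 2.2 Identifiability

A *competitor* is any system of the form (1) with $h'\le h$ hidden nodes, a change graph of maximum degree at most $\kappa$, and the same $\Theta_1,\dots,\Theta_L$. Its quantities carry primes. No genericity is ever assumed of a competitor. Write $\mathrm{off}(\cdot)$ for the off-diagonal part of a matrix.

**Definition 1 (Identifiability)** *A competitor is equivalent to the model if $h'=h$ and, after one relabeling of the hidden nodes, there are invertible diagonal matrices $Z_l$ such that, for all $l$,*
$$
W_l'=W_lZ_l,\qquad \mathrm{off}(G_l')=\mathrm{off}(Z_lG_lZ_l),\qquad A_l'-A_1'=A_l-A_1 .
$$
*The model is identifiable if every competitor is equivalent to it.*

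The first two equations say that the competitor's joint covariance differs from that of $(X_O,Z_lX_H)$ only in the variances of the hidden variables. So each hidden variable is known up to scale and independent measurement error, and its best predictor from $X_O$ is known up to scale. The last equation says that the clustering structure on the observed nodes is recovered exactly.

The measurement error is a real ambiguity. For a small diagonal $E$, replace $G_1$ by $G_1+E$ and $\Delta_l$ by $\Delta_l(I-E\Delta_l)^{-1}$, keeping $W_1$. No $M_l$ changes, so Lemma 1 in the appendix produces a competitor.

## 3 Computation

This section takes $\kappa=0$ and $L=4$. The first assumption is the Anderson–Rubin condition [1]. It allows $B$ to be sparse, and it holds for almost every $B$ when $p\ge2h+1$.

**Assumption A:** After any one row of $B$ is deleted, the remaining rows contain two disjoint nonsingular $h\times h$ submatrices.

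**Assumption B:** For each $i$, the numbers $d_{1i},\dots,d_{4i}$ are distinct. Moreover, the cross-ratios
$$
\chi_i=\frac{(d_{4i}-d_{2i})(d_{3i}-d_{1i})}{(d_{4i}-d_{1i})(d_{3i}-d_{2i})},\qquad i=1,\dots,h,
$$
are distinct.

**Algorithm 1:**

**Step 1.** (Completion) For $l=2,3,4$, set $\mathrm{off}(R_l)=\mathrm{off}(\Theta_l-\Theta_1)$. For each observed node $a$, choose disjoint $h$-sets $I,J$ avoiding $a$ with $(R_l)_{IJ}$ nonsingular, and set
$$
(R_l)_{aa}=(R_l)_{aJ}\big((R_l)_{IJ}\big)^{-1}(R_l)_{Ia}.
$$

**Step 2.** (Cross-ratio) Choose an $h$-set $I$ with $(R_2)_{II}$ nonsingular and put $P_l=\big((R_l)_{II}\big)^{-1}$. Let $V$ be a matrix of unit eigenvectors of $(P_2-P_3)^{-1}(P_2-P_4)$.

**Step 3.** (Output) Return $W_1=(R_2)_{\cdot I}P_2V$ and $\mathrm{off}(G_1)=\mathrm{off}(V^TP_2V)$.

Step 2 uses a form of Siegel's matrix cross-ratio [14]. Once Step 1 and the inversions are done, it is a joint diagonalization as in [11, 12].

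**Theorem 1** *(Four graphs) Let $\kappa=0$ and $L=4$. Under Assumptions A and B, the model is identifiable, and Algorithm 1 returns $W_1$ and $\mathrm{off}(G_1)$ up to labels and scales. If $h\ge2$, the model formed by the first three graphs is not identifiable.*

**Corollary 1** *In Theorem 1, fix the model and the index sets of Algorithm 1. Replace each $\Theta_l$ by the inverse sample covariance matrix of at least $n$ independent observations. Then the output has error $O_P(n^{-1/2})$, up to labels and signs.*

## 4 Theory

Let $m=p(p-1)/2$. "Almost every" refers to Lebesgue measure. The matrices $A_l$ in Theorems 2 and 3 are arbitrary, subject to (1) and the bound $\kappa$.

### 4.1 The number of hidden nodes

**Theorem 2** *(Capacity) Let $p\ge5$.*

*(a) Suppose $p\ge4\kappa+5$, $h\le m-(\kappa+1)p$ and $L\ge(p+h)^2$. For every $C$ and almost every $(B,D_1,\dots,D_L)$, the model is identifiable.*

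*(b) Suppose $\kappa=0$ and $L\ge(p+h)^2$. For almost every $(B,C,D_1,\dots,D_L)$, the model is identifiable if and only if $h\le m-1$.*

*(c) Suppose $\kappa=0$, $C=0$ and $m-p+2\le h\le m-1$. For every $L$ and almost every $(B,D_1,\dots,D_L)$, the model is not identifiable.*

Part (a) covers every hidden graph and allows unknown edges among the observed nodes to change arbitrarily. By (c), its bound for $\kappa=0$ is within one of the best bound that holds for all $C$.

The proof of (a) starts from the rank-one matrices in a linear span, as does [19]. That approach stops at about $m-p$, because the observed diagonals are lost. Part (b) goes further by using generic hidden edges to recover the diagonal of each $R_l$.

### 4.2 The number of graphs

**Theorem 3** *(Number of graphs) Let $\kappa=0$ and $p\ge5$. The following hold for almost every $(B,C,D_1,\dots,D_L)$.*

*(a) The model is not identifiable if $(L-1)(m-h)<h(p-1)+h(h-1)/2$. In particular, it is not identifiable for any $L$ when $h\ge m$.*

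*(b) Let $k$ be an integer with $1\le k<p/2$ and $h\le\binom{p-2k}{2}$. The model is identifiable if $L\ge3\lceil h/k\rceil^2+2$.*

**Corollary 2** *Let $\kappa=0$, $p\ge5$ and $h\le p(p-2)/8$. The smallest $L$ for which almost every model is identifiable lies between $\frac12(1+h/p)^2$ and $147(1+h/p)^2$.*

Hence a bounded number of graphs suffices when $h$ is any fixed multiple of $p$ and $p$ is large.

### 4.3 Pursuit of sparseness

Measurement error on a hidden node tends to join its neighbors to one another. Sparseness can therefore detect it. For the effect of such error on tree models, see [7].

**Assumption C:** In the graph of each $\Omega_l$, and for each observed node $b$:

(i) the hidden nodes can be assigned distinct pairs of observed nodes, so that each pair avoids $b$, is not an edge, and consists of two neighbors of its hidden node;

(ii) every hidden node has a neighbor that is neither $b$ nor adjacent to $b$.

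**Theorem 4** *(Sparseness) Suppose Assumption C holds and, for each $l$, the nonzero entries of $\Omega_l$ on and above the diagonal are algebraically independent over $\mathbb Q$. Let an equivalent competitor have no more edges than the model, in total over the $L$ graphs. Then, after relabeling,*
$$
\Omega_l'=\mathrm{diag}(I,Z^{-1})\,\Omega_l\,\mathrm{diag}(I,Z^{-1}),\qquad l=1,\dots,L,
$$
*for one invertible diagonal $Z$.*

The independence condition holds for almost every choice of weights with a given sparseness and clustering structure. The edge budget is the sparseness constraint of [21] at its true value.

### 4.4 An illustrative example

Let the observed nodes form a chain, let every hidden node be adjacent to every observed node, and let the hidden graph be arbitrary. At least $\binom{p-2}{2}$ nonadjacent observed pairs avoid any given node. So Assumption C holds if $p\ge5$ and $h\le\binom{p-2}2$.

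Take $\kappa=0$, almost any weights and $L\ge(p+h)^2$. By Theorems 2(a) and 4, the true system is the unique sparsest competitor, up to labels and scales. Thus $p$ observed nodes determine a network on about $p^2/2$ nodes.

If every chain edge may also change arbitrarily, then $\kappa=2$. The conclusion persists for $p\ge13$ and $h\le p(p-7)/2$.

## 5 Discussion

The free diagonals in [21] are nuisance parameters when all nodes are observed. When some nodes are hidden, their variation is what makes those nodes identifiable.

Our results have several limits. Edges that meet hidden nodes must be shared by all graphs. Theorems 2 and 3 take $B$ generic, hence dense, and a graphical criterion for sparse $B$ with $h>p$ remains open. Those two theorems concern population covariances only. An estimator and a rate are supplied just in the setting of Theorem 1.

## 6 Appendix

Multiplying a competitor's hidden variables by a fixed invertible diagonal $Z$ gives another competitor. It has $W_l'Z$, $ZG_l'Z$ and the same $R_l'$. We call this *rescaling*.

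**Lemma 1** *(i) Suppose a competitor has $W_1'=W_1$, $\mathrm{off}(G_1')=\mathrm{off}(G_1)$ and $M_l'=M_l$ invertible for all $l\ge2$. Then it is equivalent.*

*(ii) Let $(W',G',\Delta_2',\dots,\Delta_L')$ be sufficiently close to $(W_1,G_1,\Delta_2,\dots,\Delta_L)$, with $\mathrm{off}(R_l')=\mathrm{off}(R_l)$ for all $l$. Then these parameters belong to a competitor.*

**Proof:** For (i), take $Z_1=I$ and $Z_l=\Delta_l\Delta_l'^{-1}$, and use (3) and (4).

For (ii), define
$$
C'+D_1'=G'^{-1},\quad B'=W'G'^{-1},\quad D_l'=D_1'+\Delta_l',\quad A_l'=\Theta_l+B'G_l'B'^T .
$$
By continuity $C'+D_l'\succ0$. Its Schur complement in $\Omega'_l$ is $\Theta_l\succ0$, so $\Omega_l'\succ0$. By (3), the change graph is still $F$. □

**Proof of Theorem 1:** We have $R_l=B(G_1\Delta_lG_l)B^T$ with a nonsingular middle factor. By Assumption A, $R_l$ has rank $h$ and the sets in Step 1 exist. The formula in Step 1 holds for every matrix of rank at most $h$ whose $(I,J)$ block is nonsingular, and it uses only off-diagonal entries. Hence it returns $R_l$, and it shows $R_l'=R_l$ for any competitor. In particular $h'=h$.

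Let $V$ be the rows $I$ of $W_1$, with $I$ as in Step 2. Then $P_l=V^{-T}(\Delta_l^{-1}+G_1)V^{-1}$, and so
$$
(P_2-P_3)^{-1}(P_2-P_4)=V\,\mathrm{diag}(\chi_1,\dots,\chi_h)\,V^{-1}.
$$
The same computation applies to the competitor, because $(R'_l)_{II}$ and $P_2-P_3$ are nonsingular. The eigenvalues are distinct, so $V'=V$ after relabeling and rescaling. Now $W_1=(R_2)_{\cdot I}P_2V$ and $M_l^{-1}=V^TP_lV$ for both systems. This verifies Step 3, and Lemma 1(i) gives equivalence.

For three graphs, let $K=\Delta_2^{-1}-\Delta_3^{-1}$, which is nonsingular. Put $Q=\exp\{\epsilon K^{-1}(e_1e_2^T-e_2e_1^T)\}$, so that $Q^TKQ=K$. Set
$$
W'=W_1Q,\qquad G'=Q^TM_2^{-1}Q-\Delta_2^{-1},\qquad \Delta_l'=\Delta_l .
$$
Then $M_l'^{-1}=Q^TM_l^{-1}Q$ and $R_l'=R_l$ for $l=2,3$. For small $\epsilon\neq0$, Lemma 1(ii) gives a competitor. It is not equivalent, since $W_1$ has full column rank and $Q$ is not a scaled permutation. □

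**Proof of Corollary 1:** The eigenvalues in Step 2 are real and simple. So every step is smooth near the population values, and the delta method applies. □

Call a tuple *generic over* a field $\mathbb F$ if its entries are algebraically independent over $\mathbb F$. For countable $\mathbb F$, almost every tuple is generic. We use three standard facts.

**(G1)** If $x$ is a real tuple generic over $\mathbb F\subset\mathbb R$, there is a derivation $\partial:\mathbb R\to\mathbb R$ that vanishes on $\mathbb F$ and takes any prescribed values on $x$ [9, Ch. VIII, §5]. Derivations obey the chain rule for rational functions over $\mathbb F$.

**(G2)** If tuples $x_1,\dots,x_n$ are jointly generic over $\mathbb F$ and $y$ has fewer than $n$ entries, then some $x_l$ is generic over $\mathbb F(y)$. This follows by counting transcendence degrees.

**(G3)** A rational function over $\mathbb F$ that vanishes at a generic point vanishes identically. Thus a matrix of such functions has its maximal rank at a generic point. Also, if the values of a polynomial map over $\mathbb F$ span a space, its value at a generic point avoids every proper subspace defined over $\mathbb F$.

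Comparing tangent spaces at a generic point is the method of Connelly [4] in rigidity theory. We carry it out with derivations.

Write $x\circ y=(xy^T+yx^T)/2$ and $x^2=xx^T$. In the next two lemmas, $\Gamma$ is a set of entries of a symmetric $p\times p$ matrix, counted up to symmetry, and $\pi$ is restriction to $\Gamma$. We assume
$$
\begin{gathered}
\Gamma\text{ contains all off-diagonal pairs outside a graph of maximum degree at most }2\kappa,\\
p\ge4\kappa+5,\qquad h\le|\Gamma|-p .
\end{gathered}\tag{5}
$$
Lemma 2 is a version of the generalized trisecant lemma [3].

**Lemma 2** *Assume (5). Let $(u_1,\dots,u_h)$ be generic over $\mathbb Q$ and put $\mathcal T=\mathrm{span}\{\pi(u_i^2)\}$.*

*(i) The vectors $\pi(u_i^2)$ are linearly independent, even after the entries of any one row are deleted.*

*(ii) If $v\in\mathbb R^p$ and $0\ne\pi(v^2)\in\mathcal T$, then $v$ is a multiple of some $u_i$.*

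**Proof:** Squares span all symmetric matrices, and at least $|\Gamma|-p\ge h$ entries survive the deletion. So (i) follows from (G3), applied to $u_1,\dots,u_h$ in turn.

For (ii), write $\pi(v^2)=\sum_i x_i\pi(u_i^2)$ and let $\mathcal T_v=\pi(v\circ\mathbb R^p)$. Suppose two coefficients, say $x_1$ and $x_2$, are nonzero. Apply derivations that move $u_1,u_2$ arbitrarily and vanish on the other $u_i$. This gives
$$
\mathcal T+\mathcal T_{u_1}+\mathcal T_{u_2}\subseteq\mathcal T+\mathcal T_v .
$$
The right side has dimension at most $h+p-1$, since $\pi(v^2)\in\mathcal T\cap\mathcal T_v$.

Specializing $u_1,u_2$ to $e_1,e_2$ shows that
$$
\dim(\mathcal T_{u_1}+\mathcal T_{u_2})\ge2(p-1-2\kappa)-1\ge p+2 .
$$
Adding $\pi(u_3^2),\dots,\pi(u_h^2)$ in turn, (G3) shows that the left side has dimension at least $\min(|\Gamma|,p+h)=p+h$. This is a contradiction.

Hence $\pi(v^2)=x\,\pi(u^2)$ for some $u=u_i$ and $x\ne0$. Any two nodes $a,b$ have a third node $c$ with $ac,bc\in\Gamma$. Dividing these two entries gives $v_a/v_b=u_a/u_b$. □

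**Lemma 3** *Assume (5), and let $(B,D_1,\dots,D_L)$ be generic over $\mathbb Q(C)$. Suppose a competitor has $\pi(R_l')=\pi(R_l)$ for all $l$. Suppose also that some $D_r$, $r\ge2$, is generic over*
$$
\mathbb F=\mathbb Q\big(B,C,D_1,W_1',\mathrm{off}(G_1')\big).
$$
*Then the competitor is equivalent.*

**Proof:** *Step 1: graph $r$.* Write $M=M_r$, $U=W_1M$ and $U'=W_1'M'$, with columns $u_i$ and $u_j'$. The matrix $U$ is generic over $\mathbb Q$. Let $\mathcal T$ be as in Lemma 2.

The diagonal of $M^{-1}=\Delta_r^{-1}+G_1$ is generic over $\mathbb F$. So for each $i$ there is a derivation $\partial_i$ vanishing on $\mathbb F$ with $\partial_iM^{-1}=e_ie_i^T$.

On the support of $\Delta_r'$, the matrix $M'$ is the inverse of a matrix whose off-diagonal entries lie in $\mathbb F$. Elsewhere $M'$ is zero. Hence $\partial_iM'=-M'X_iM'$ for a diagonal $X_i$. Differentiating $\pi(R_r)=\pi(R_r')$ gives
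$$
\pi(u_i^2)=\sum_{j=1}^{h'}(X_i)_{jj}\,\pi(u_j'^2),\qquad i=1,\dots,h .
$$
By Lemma 2(i), $h'=h$ and the $\pi(u_j'^2)$ form a basis of $\mathcal T$. No $u_j'$ is zero, so $\Delta_r'$ is invertible. By Lemma 2(ii), after relabeling, $u_j'=c_ju_j$ with $c_j\ne0$. Consequently $X_i=c_i^{-2}e_ie_i^T$.

Now apply $\partial_i$ to $u_j'=c_ju_j$ for $j\ne i$. We have $\partial_iu_j=-M_{ij}u_i$ and $\partial_iu_j'=-c_i^{-1}M_{ij}'u_i$. Therefore
$$
-c_i^{-1}M'_{ij}u_i=(\partial_ic_j)u_j-c_jM_{ij}u_i .
$$
As $u_i$ and $u_j$ are independent, $M_{ij}'=c_ic_jM_{ij}$. By (4), rescaling now achieves $W_r'=W_r$ and $\mathrm{off}(G_r')=\mathrm{off}(G_r)$.

*Step 2: the other graphs.* Take $r$ as the reference. This replaces $R_l$ by $R_l-R_r$ in both systems, so their restrictions to $\Gamma$ still agree. Write $W=W_r=W_r'$. Fix $l\ne r$, and let $M,M',U,U',\mathcal T$ now refer to graph $l$.

The tuple $D_l$ is generic over $\mathbb Q(B,C,D_r)$, which contains $W_r'$ and $\mathrm{off}(G_r')$. By the first part of Step 1, $M'$ is invertible and the $\pi(u_j'^2)$ span $\mathcal T$.

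Since $W$ is generic over $\mathbb Q(C,D_1,\dots,D_L)$, there is a derivation vanishing on that field with $\partial W=e_ae_i^T$. It satisfies $\partial M=0$ and $\partial M'=-M'XM'$ with $X$ diagonal. Applying it to $\pi(WMW^T)=\pi(WM'W^T)$ yields
$$
\pi\big(e_a\circ(u_i-u_i')\big)\in\mathcal T .
$$
This vector is supported in row $a$, so it is zero by Lemma 2(i). Varying $a$ and $i$ gives $U'=U$.

It follows that $U(M^{-1}-M'^{-1})=W-W=0$. The matrix in parentheses is diagonal and $U$ has no zero column, so $M'=M$. Lemma 1(i) completes the proof. □

**Proof of Theorem 2(a):** Take $(B,D_1,\dots,D_L)$ generic over $\mathbb Q(C)$. Given a competitor, let $\Gamma$ consist of the off-diagonal pairs outside $F\cup F'$. Then $|\Gamma|\ge m-\kappa p$, so (5) holds. By (3), $\pi(R_l')=\pi(R_l)$.

The matrices $W_1'$ and $\mathrm{off}(G_1')$ have fewer than $L-1$ free entries. So (G2) supplies the index $r$ required by Lemma 3. □

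For the remaining proofs of Theorems 2 and 3, $\kappa=0$. Define
$$
\psi(W,G,\Delta)=\mathrm{off}\big(W\Delta(I+G\Delta)^{-1}W^T\big)\in\mathbb R^m .
$$
Let $\Phi$ send $\theta=(W,G,\Delta_2,\dots,\Delta_L)$ to $(\psi(W,G,\Delta_l))_{l\ge2}$. The true point $\theta$, with $W=W_1$ and $G=G_1$, is related birationally to $(B,C,D_1,\dots,D_L)$. Except in Theorem 2(c), we take it generic over $\mathbb Q$. Every competitor has $\Phi(\theta')=\Phi(\theta)$.

The derivative of $\psi$ in the $i$th entry of $\Delta$ is $\mathrm{off}(w_i(\Delta)^2)$, where $w_i(\Delta)$ is column $i$ of $W(I+\Delta G)^{-1}$. Let $\mathcal T(\Delta)$ be the span of these $h$ derivatives.

**Proof of Theorem 2(b):** Necessity is part of Theorem 3(a), proved below. Let $h\le m-1$ and take a competitor. Add isolated hidden nodes to it, if needed, so that $h'=h$.

We know that $R_l'-R_l=\mathrm{diag}(y_l)$ for some vectors $y_l$, and we show that $y_l=0$. In Steps 1–3, a symmetric matrix stands for its off-diagonal part.

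*Step 1: tangent spaces.* Let $\mathcal J$ be the Jacobian of $\Phi$. Every derivation satisfies $\mathcal J(\theta)\partial\theta=\mathcal J(\theta')\partial\theta'$, and $\partial\theta$ is arbitrary. So the range of $\mathcal J(\theta)$ lies in that of $\mathcal J(\theta')$. The rank is maximal at $\theta$, so the two ranges are equal.

Fix an observed node $a$ and two others $b_1,b_2$. Put $N_\nu=e_{b_\nu}e_a^T$ and $f_\nu=N_\nu+N_\nu^T$ for $\nu=1,2$. Moving $W$ in the direction $N_\nu W$ moves $R_l$ in the direction $N_\nu R_l+R_lN_\nu^T$. The same holds for the competitor.

Subtracting, we see that $(y_{la}f_\nu)_{l\ge2}$ lies in the range of $\mathcal J(\theta)$. Thus there are directions $\xi_1,\xi_2$ in the variables $(W,G)$ such that
$$
y_{la}f_\nu-\dot\psi_\nu(\Delta_l)\in\mathcal T(\Delta_l),\qquad l\ge2,\quad \nu=1,2, \tag{6}
$$
where $\dot\psi_\nu$ is the derivative of $\psi$ along $\xi_\nu$.

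*Step 2: a rational identity.* Together $\xi_1,\xi_2$ have $2ph+h^2+h<L-1$ entries. By (G2), some $\Delta_r$ is generic over $\mathbb F=\mathbb Q(W,G,\xi_1,\xi_2)$.

Let $\omega(\Delta)$ be the exterior product of the $h$ vectors $w_i(\Delta)^2$. At $\Delta=0$ and at each $\Delta_l$, the columns $w_i(\Delta)$ are generic over $\mathbb Q$. Since $h<m$, (G3) gives $\omega\wedge f_\nu\ne0$ at these points.

By (6), the relations
$$
\omega\wedge\dot\psi_\nu=y\,\omega\wedge f_\nu,\qquad \nu=1,2, \tag{7}
$$
hold at $\Delta_r$ with $y=y_{ra}$. Solve one coordinate of (7) for $y$. This defines a rational function $y(\Delta)$ over $\mathbb F$, for which (7) holds identically by (G3).

This function is regular wherever $\omega\wedge f_1$ is defined and nonzero. By (6), $y(\Delta_l)=y_{la}$. Also $y(0)=0$, because $\psi(W,G,0)=0$ for all $W$ and $G$. It therefore suffices to show that $y$ is constant.

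*Step 3: no poles.* Fix $i$. Let $v_t$ be the columns of $W_r$, and put $v=v_i$ and $g_t=(G_r)_{it}$. The $v_t$ and $g_t$ are jointly generic over $\mathbb Q$.

Consider the line $\Delta=\Delta_r+xe_ie_i^T$, with the coordinate $s=x/(1+xg_i)$. The Sherman–Morrison formula gives
$$
\psi(\Delta)=\psi(\Delta_r)+sv^2,\qquad w_t(\Delta)=v_t-sg_tv .
$$
The first equation holds for all $(W,G)$. Differentiating it along $\xi_\nu$ shows that $\dot\psi_\nu$ equals $\alpha_\nu+s\,v\circ z_\nu$ modulo $v^2$, with $\alpha_\nu$ and $z_\nu$ independent of $s$.

For all but finitely many complex $s$, (7) now reads
$$
y(s)f_\nu-\alpha_\nu-s\,v\circ z_\nu\ \in\ \mathcal T_s:=\mathrm{span}\{v^2,\ v_t^2-2sg_t\,v\circ v_t\ (t\ne i)\}, \tag{8}
$$
and $\dim\mathcal T_s=h$. If $y(s)$ is not constant, it has a pole $s_0\in\mathbb C\cup\{\infty\}$.

Suppose $s_0$ is finite. Divide (8) by $y(s)$ and let $s\to s_0$ along a sequence on which $\mathcal T_s$ converges. The limit has dimension $h$. It contains the independent vectors $f_1,f_2,v^2$ and all $(v_t-s_0g_tv)^2$, $t\neq i$.

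Adjoining $s_0$ lowers transcendence degree by at most one. Hence all but at most one $v_t$, $t\ne i$, is generic over the field generated by $v$, the $g$'s, $s_0$ and the preceding $v_t$'s. By (G3), the limit has dimension at least $\min(m,3+h-2)=h+1$. This is a contradiction.

Suppose $s_0=\infty$. Choose a decomposition $\mathbb C^m=\mathbb Cv^2\oplus\mathcal Y\oplus\mathcal Z$ over $\mathbb Q(v)$ with $\mathbb Cv^2\oplus\mathcal Y=v\circ\mathbb C^p$. Let $\sigma$ and $\zeta$ be the projections on $\mathcal Y$ and $\mathcal Z$.

Apply $\zeta+\sigma/s$ to (8). The image of $\mathcal T_s$ has dimension $h-1$, and the image of $\alpha_\nu+s\,v\circ z_\nu$ stays bounded. Divide by $y(s)$ and pass to a limit as before. We obtain a space of dimension $h-1$ that contains
$$
\zeta(f_1)\qquad\text{and}\qquad \zeta(v_t^2)-2g_t\,\sigma(v\circ v_t),\quad t\ne i .
$$

Here $\zeta(f_1)\ne0$. Otherwise $f_1=v\circ z$ for some $z$, and $z_b/v_b+z_c/v_c=0$ for every pair $bc$ but one. Those pairs form a connected graph containing a triangle, which forces $z=0$.

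The vectors $\zeta(u^2)-2g\,\sigma(v\circ u)$, with $u\in\mathbb C^p$ and $g\in\mathbb C$, span $\mathcal Y\oplus\mathcal Z$. By (G3), the limit has dimension at least $\min(m-1,h)=h$. This is again a contradiction.

So $y$ is constant on every coordinate line through $\Delta_r$. Its partial derivatives vanish at this generic point, hence identically. Thus $y$ is constant and every $y_{la}$ is zero.

*Step 4.* As $a$ was arbitrary, $R_l'=R_l$, diagonal included. Let $\Gamma$ consist of all entries, so that $|\Gamma|-p=m\ge h$. As in part (a), Lemma 3 gives equivalence. In particular $W_1'$ has no zero column, so no isolated node was added. □

**Proof of Theorem 2(c):** Take $(B,D_1,\dots,D_L)$ generic. With $C=0$, each $M_l$ is diagonal, and
$$
\mathrm{off}(R_l)=\sum_i(M_l)_{ii}\,\mathrm{off}(w_i^2),
$$
where the $w_i$ are the columns of $W_1$. The $h$ vectors $\mathrm{off}(w_i^2)$ form a basis of $\mathcal T(0)$.

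The space $\mathrm{off}(w_1\circ\mathbb R^p)$ has dimension $p$. By (G3), its sum with $\mathcal T(0)$ has dimension $\min(m,p+h-1)=m$. So $u\mapsto\mathrm{off}(u^2)\bmod\mathcal T(0)$ is a submersion at $w_1$. Its zero set near $w_1$ is a manifold of dimension $p-m+h\ge2$.

Choose $w_1'$ in this manifold, near $w_1$ but not parallel to it. Replacing $w_1$ by $w_1'$ gives a nearby basis of the same space. Hence every $\mathrm{off}(R_l)$ is matched by a nearby diagonal $M_l'$, and so by a nearby $\Delta_l'$ with $G'=G_1$. Lemma 1(ii) gives a competitor, which is not equivalent. □

**Proof of Theorem 3(a):** If $h\ge m$, then $\Delta\mapsto\psi$ is a submersion at each $\Delta_l$, by (G3). The implicit function theorem and Lemma 1(ii) show that every $(W',G')$ near $(W,G)$ belongs to a competitor. Not all of these competitors are equivalent.

Let $h<m$. Hold the first row of $W$ and the diagonal of $G$ at their true values. This leaves $h(p-1)+\binom h2+(L-1)h$ free parameters, which by hypothesis exceeds $(L-1)m$. The restricted map $\Phi$ has constant rank near $\theta$. So its level set through $\theta$ has positive dimension, and its points near $\theta$ are competitors.

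Suppose such a point is equivalent. The columns of $W$ are pairwise nonparallel, so the relabeling is trivial. The fixed entries then force $Z_1=I$ and $(W',G')=(W,G)$. Since $\Delta\mapsto\psi$ is an immersion at each $\Delta_l$, the point is $\theta$ itself. The other nearby points are therefore not equivalent. □

**Proof of Theorem 3(b):** Split the hidden nodes into $\lceil h/k\rceil$ groups of size at most $k$. Call the union of two groups, possibly equal, a *block*. Assign three graphs to each block. With the reference, this uses the first $L_0\le L-1$ graphs.

Put $G^\circ=\mathrm{off}(G)$ and $\tau_l=(\Delta_l^{-1}+\mathrm{diag}\,G)^{-1}$. Then $\psi(W,G,\Delta_l)=\psi(W,G^\circ,\tau_l)$. The point $(W,G^\circ,\tau_2,\dots,\tau_{L_0})$ is generic and has
$$
N=ph+\binom h2+(L_0-1)h
$$
entries. We claim that the Jacobian of $(\psi(W,G^\circ,\tau_l))_{2\le l\le L_0}$ has rank at least $N-h$ there.

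By (G3), it is enough to check one point. Take $W$ generic and $G^\circ=0$. Let each $\tau_l$ be generic on its block and zero elsewhere. For a graph assigned to a block $J$, a vector in the kernel satisfies
$$
\dot W\tau W^T+W\tau\dot W^T+W(\dot\tau-\tau\dot G^\circ\tau)W^T=\mathrm{diag}(y) \tag{9}
$$
for some $y$.

Let $q=|J|\le2k$, and let $W_J$ consist of the columns of $W$ in $J$. Let $Q$ be a $(p-q)\times p$ matrix whose kernel is the column space of $W_J$. Multiplying (9) by $Q$ and $Q^T$ gives
$$
\sum_{i\notin J}\dot\tau_i(Qw_i)^2=\sum_a y_a(Qe_a)^2 .
$$
The number of squares here is $h-q+p\le\binom{p-q+1}2$. They are independent if $Q$ and the $w_i$, $i\notin J$, are chosen generically and $W_J$ is a basis of $\ker Q$. Independence is a Zariski open condition on $W$, so it holds for generic $W$. Hence $y=0$ and $\dot\tau_i=0$ outside $J$.

Multiplying (9) by $Q$ on the left now gives $\dot W_J=W_JY$ for a $q\times q$ matrix $Y$. For $i\ne j$ in $J$, (9) becomes
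$$
Y_{ij}/\tau_i+Y_{ji}/\tau_j=\dot G^\circ_{ij} .
$$
The three graphs of the block give three noncollinear points $(1/\tau_i,1/\tau_j)$. So $Y_{ij}=Y_{ji}=\dot G^\circ_{ij}=0$.

Every pair of hidden nodes lies in a block. Therefore $\dot G^\circ=0$ and each $\dot w_i$ is a multiple of $w_i$. By (9), these $h$ multiples determine all $\dot\tau_l$. The kernel has dimension at most $h$, which proves the claim.

By the Jacobian criterion, the field $\mathbb K$ generated by $\mathrm{off}(R_2),\dots,\mathrm{off}(R_{L_0})$ has transcendence degree at least $N-h$.

Take a competitor, and rescale it so that each nonzero column of $W_1'$ has an entry equal to 1. Then $\mathbb K$ lies in the field generated by the following numbers:

- the other entries of those columns;
- the entries of $\mathrm{off}(G_1')$;
- the numbers $1/\Delta_{li}'+(G_1')_{ii}$ with $2\le l\le L_0$ and $\Delta'_{li}\ne0$.

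There are at most $N-h$ of them, so all are algebraic over $\mathbb K$. Since $\mathbb K\subseteq\mathbb Q(B,C,D_1,\dots,D_{L_0})$, the tuple $D_L$ is generic over the field in Lemma 3.

Finally, $h\le\binom{p-2}2\le m-p$. So Lemma 3 applies with $\Gamma$ the set of all off-diagonal pairs. □

**Proof of Corollary 2:** By Theorem 3(a), identifiability requires
$$
L\ge1+2h/p+h(h-1)/p^2\ge\tfrac12(1+h/p)^2 .
$$
For the upper bound, take $k=\lfloor p/4\rfloor\ge p/7$ in Theorem 3(b). Then $\binom{p-2k}2\ge p(p-2)/8$, and $3(1+7h/p)^2+2\le147(1+h/p)^2$. □

**Proof of Theorem 4:** Fix $l$ and write $\Omega=\Omega_l$. Rescale the competitor's hidden variables in graph $l$ by $Z_l^{-1}$, which preserves its zeros. By equivalence, its precision matrix becomes $\Omega'=(\Omega^{-1}+E)^{-1}$, where $E$ is diagonal and supported on the hidden nodes. Put $Q=I+\Omega E$, so that $Q\Omega'=\Omega$.

Let $\mathcal S$ and $\mathcal S'$ be the spaces of symmetric matrices supported on the diagonal and on the edges of $\Omega$ and $\Omega'$, respectively. Let $\mathcal W$ be the span of the $h$ matrices $(\Omega e_i)^2$ with $i$ hidden.

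Evaluate these $h$ matrices at the $h$ pairs in Assumption C(i). The resulting determinant is a polynomial in the entries of $B$, and the given assignment contributes a monomial that no other assignment does. So the determinant is nonzero. The pairs are not edges, and hence $\dim(\mathcal S+\mathcal W)=\dim\mathcal S+h$.

Every derivation satisfies
$$
Q(\partial\Omega')Q^T=\partial\Omega-\Omega(\partial E)\Omega .
$$
Here $\partial\Omega'\in\mathcal S'$, and $\partial\Omega$ ranges over all of $\mathcal S$. Therefore
$$
\mathcal S+\mathcal W\subseteq Q\mathcal S'Q^T+\mathcal W . \tag{10}
$$
Comparing dimensions, $\Omega'$ has at least as many edges as $\Omega$. This holds for each $l$, so the total budget forces equal numbers of edges in each graph. Thus (10) is an equality.

Suppose $E\ne0$. Then $\Omega'_{ib}\ne0$ for some observed $b$ and some $i$ with $E_{ii}\ne0$. Otherwise $\Omega e_b=Q\Omega'e_b=\Omega'e_b$ for all observed $b$, and a node $i$ with $E_{ii}\neq0$ would have no observed neighbor.

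Since $Qe_b=e_b$, equality in (10) gives
$$
(Qe_i)\circ e_b\in\mathcal S+\mathcal W .
$$
This matrix vanishes on the pairs that Assumption C(i) provides for $b$. So its component in $\mathcal W$ is zero, and it lies in $\mathcal S$.

Let $c$ be the neighbor of $i$ given by Assumption C(ii). The $(c,b)$ entry of this matrix is $E_{ii}\Omega_{ci}/2\ne0$, although $cb$ is not an edge. This contradiction shows that $E=0$.

Undoing the rescaling gives the stated formula with $Z_l$ in place of $Z$. Finally, $B'=BZ_l^{-1}$ for every $l$ and $B$ has no zero column, so $Z_l$ does not depend on $l$. □
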